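# A Short Proof of the Spectral Learning Curve Formula for Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Bordelon, Canatar and Pehlevan expressed the generalization error of kernel regression, mode by mode, through the spectra of the kernel and the target. Their theorem holds under a partial differential equation (PDE) approximation. We prove it as stated, for every kernel, in a few lines. We then run a discrete version of the argument on the random training set and obtain the formula without the approximation, for features whose quadratic forms concentrate. Existing proofs of this second statement are long. Ours uses one rank-one update and one stopping time, because the error and two traces grow by a common factor whose product telescopes. It needs only finitely many moments and covers kernel interpolation, infinitely many modes and all square-integrable targets.

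## 1. Introduction

A learning curve records how test error depends on the number of training examples. For kernel regression, Bordelon et al. (2020) gave a closed formula for this curve and for the contribution of each spectral mode. The formula explains why modes with large eigenvalues are learned first, and it applies to wide neural networks through the neural tangent kernel.

Their main theorem, Proposition 3 of that paper, says that the formula follows when the average of a random resolvent is replaced by the solution of a PDE. Later work proved that the formula also describes the actual error, under assumptions on the features. We give short proofs of both statements.

Our contributions are as follows:

- We prove the theorem of Bordelon et al. for every kernel and target distribution by differentiating one explicit identity (Section 2.2).
- We remove the PDE approximation under a moment condition on the features (Section 2.3). The error bound is multiplicative. It depends on the spectrum and the ridge only through the denominator of the formula itself.
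- We deduce the formula for the dataset average, including ridgeless regression with Gaussian features and power law spectra (Section 2.4).

The only tool beyond linear algebra and elementary inequalities is Burkholder's inequality. In the basic case it reduces to the orthogonality of martingale increments.

### 1.1. Related Work

The PDE for learning curves and its solution by characteristics are due to Sollich (1999, 2001). An equation of this type already appears in Marchenko and Pastur (1967). Bordelon et al. (2020) argue that the solution is diagonal, solve a scalar PDE for its trace, recover the entries in implicit form, and differentiate two coupled implicit equations. We use the same characteristic lines, but differentiating in the label of the line makes these steps unnecessary. Simon et al. (2023) and Clark and Sompolinsky (2024) give accessible cavity derivations, which are not rigorous.

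Among rigorous results, Jacot et al. (2020) treat Gaussian features with a large ridge. Cheng and Montanari (2024) prove dimension-free multiplicative bounds, and theirs is the closest work to Section 2.3. We take from them the idea of adding samples one at a time while lowering an auxiliary regularizer, so that the resolvent is nearly a martingale. They bound its operator norm with high probability, approximate its traces, and recover the error by approximating derivatives of those traces. This takes several dozen pages, and interpolation needs separate theorems. Misiakiewicz and Saeed (2024) reach general targets by a leave-one-out analysis of several resolvent functionals. Cheng (2026) treats spectral filters with a deterministic interpolation path and contour integrals. Both also rely on spectral estimates for the random resolvent.

Related devices are the moving barrier of Batson et al. (2012), the random characteristics of von Soosten and Warzel (2019), and the stopping argument of Wormald (1995).

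Two observations, which we believe are new here, shorten the proof. First, the squared error can be followed directly, with an integrating factor that telescopes. This removes both the differentiation and the stability analysis of the fixed point equation. Second, the auxiliary regularizer and the Frobenius norm already control the resolvent well enough, so no estimate of an extreme eigenvalue is needed.

## 2. Learning Curves for Kernel Regression

### 2.1. Notation and Setup

Let $K(x,x')=\sum_{\rho=1}^M\lambda_\rho\phi_\rho(x)\phi_\rho(x')$, where $\lambda_1\ge\lambda_2\ge\dots>0$, and put $\Lambda=\operatorname{diag}(\lambda_\rho)$. Angle brackets denote expectation. The eigenfunctions are orthonormal, so the vector $\boldsymbol\phi=(\phi_\rho(x))_\rho$ satisfies $\langle\boldsymbol\phi\boldsymbol\phi^\top\rangle=I$. The training inputs give independent copies $\boldsymbol\phi_1,\dots,\boldsymbol\phi_p$. The target is $\sum_\rho a_\rho\phi_\rho$ with $a_\rho=\sqrt{\lambda_\rho}\,\overline w_\rho$. Like Bordelon et al., we begin with finite $M$ and ridge $\lambda>0$.

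Kernel regression chooses the coefficients $b$ that minimize $\sum_i(\boldsymbol\phi_i^\top(b-a))^2+\lambda b^\top\Lambda^{-1}b$. Setting the gradient to zero gives $a-b=Gu$, where

$$
G=\Big(\Lambda^{-1}+\frac1\lambda\sum_{i=1}^p\boldsymbol\phi_i\boldsymbol\phi_i^\top\Big)^{-1},\qquad u=\Lambda^{-1}a .
$$

The generalization error for one dataset is therefore $\mathcal E=|Gu|^2$. Averaging over the data and an independent target, with $D=\langle uu^\top\rangle$, gives

$$
E_g=\sum_\rho E_\rho,\qquad E_\rho=\big(D\langle G^2\rangle\big)_{\rho\rho}. \tag{1}
$$

These are the mode errors computed in the theorem of Bordelon et al. The mean squared coordinates $\langle GDG\rangle_{\rho\rho}$ of the residual have the same sum, but in general differ from them term by term.

For $s\ge0$, define

$$
\bar G_s=(\Lambda^{-1}+sI)^{-1},\qquad \kappa_s=\lambda+\operatorname{Tr}\bar G_s .
$$

The function $s\kappa_s=s\lambda+\sum_\rho s\lambda_\rho/(1+s\lambda_\rho)$ increases strictly from $0$ to $\infty$, so it equals $p$ at a unique point $s_*$. At this point we drop the subscript and set

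$$
t=\operatorname{Tr}\bar G,\qquad \gamma=\operatorname{Tr}\bar G^2,\qquad \eta=p\gamma/\kappa^2 .
$$

Thus $\kappa=\lambda+t$, and $t$ is the unique positive solution of $t=\sum_\rho\big(\frac1{\lambda_\rho}+\frac p{\lambda+t}\big)^{-1}$. Since $s_*\bar G\preceq I$, we have $\eta\le t/\kappa<1$.

### 2.2. Learning Curves in the Continuous Approximation

The PDE approximation replaces $\langle(G^{-1}+vI)^{-1}\rangle$ by a matrix function $g(p,v)$ that solves

$$
\partial_pg=\frac{\partial_vg}{\lambda+\operatorname{Tr}g},\qquad g(0,v)=\bar G_v\qquad(p,v\ge0). \tag{2}
$$

Accordingly, it replaces $\langle G^2\rangle$ by $-\partial_vg(p,0)$. By a solution we mean a $C^1$ function with $\lambda+\operatorname{Tr}g>0$. The following is the main theorem of Bordelon et al.

**Proposition 1.** *Every solution of (2) satisfies $-\partial_vg(p,0)=\bar G^2/(1-\eta)$. Hence the PDE approximation gives*

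$$
E_\rho=\frac{\langle\overline w_\rho^2\rangle}{\lambda_\rho}\Big(\frac1{\lambda_\rho}+\frac p{\lambda+t}\Big)^{-2}\Big(1-\frac{p\gamma}{(\lambda+t)^2}\Big)^{-1}. \tag{3}
$$

*Proof.* Fix $s$ and let $Y(k)=g(k,s-k/\kappa_s)-\bar G_s$ for $0\le k\le s\kappa_s$. By (2), $Y(0)=0$ and

$$
Y'=-\frac{\partial_vg}{\kappa_s(\lambda+\operatorname{Tr}g)}\operatorname{Tr}Y .
$$

Taking traces gives a homogeneous linear equation for the scalar $\operatorname{Tr}Y$, which therefore vanishes. So $Y'=0$, and

$$
g(p,\,s-p/\kappa_s)=\bar G_s\qquad(s\ge s_*). \tag{4}
$$

Differentiate (4) in $s$ at $s_*$. Since $\partial_s\bar G_s=-\bar G_s^2$, the result is $(1-p\gamma/\kappa^2)\,\partial_vg(p,0)=-\bar G^2$. This matrix is diagonal and $D_{\rho\rho}=\langle\overline w_\rho^2\rangle/\lambda_\rho$, so (1) becomes (3). ∎

A solution exists. Indeed, $s-p/\kappa_s$ has positive derivative for $s\ge s_*$ and runs from $0$ to $\infty$, so (4) defines a smooth function $g$. Its constancy along the lines used above is exactly (2). The proof also applies unchanged to $\lambda=0$ when $M>p$, and to $M=\infty$ when $\operatorname{Tr}\Lambda<\infty$ and derivatives are taken in trace norm.

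### 2.3. Computing Learning Curves with a Martingale

We now drop the approximation. For a fixed target, the sum of (3) over modes is

$$
\bar{\mathcal E}=\frac{|\bar Gu|^2}{1-\eta}.
$$

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|X\|_r=\langle|X|^r\rangle^{1/r}$ for a random variable $X$. Assume that, for some integer $r\ge2$,

$$
\big\|\boldsymbol\phi^\top A\boldsymbol\phi-\operatorname{Tr}A\big\|_{2r}\le L\|A\|_F\qquad\text{for every matrix }A. \tag{5}
$$

**Proposition 2.** *Assume (5), and let $\eta<1-\omega$ with $\omega>0$. For every target, every $p\ge1$ and $0<\varepsilon\le1$,*

$$
\Pr\big(|\mathcal E-\bar{\mathcal E}|>\varepsilon\bar{\mathcal E}\big)\le C\varepsilon^{-r}p^{-r/4}. \tag{6}
$$

Here and below, $C$ denotes constants that depend only on $r$, $L$ and $\omega$. Because of this uniformity, (6) passes to the limits $\lambda\to0$ and $M\to\infty$, as we check in Supplementary Information (SI) Section 1. SI Section 3 improves $p^{-r/4}$ to $p^{-(r-1)/2}$.

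Scaling $\lambda$ and $\Lambda$ together, with $a$ fixed, changes none of $\mathcal E,\bar{\mathcal E},\eta$. We may therefore take $\kappa=1$, so that $s_*=p$. Scaling a nonzero target, we take $|\bar Gu|=1$. By enlarging $C$ we may also assume $p\ge8/\omega$.

**The path.** The line in (4) now tells us to remove one unit of $v$ for each new sample. Start from $G_0=\bar G$. For $0\le k<p$, write $\boldsymbol\phi=\boldsymbol\phi_{k+1}$ and set

$$
H=(G_k^{-1}-I)^{-1},\qquad q_k=\lambda+\boldsymbol\phi^\top H\boldsymbol\phi,\qquad \theta=\frac1{\max(q_k,1/2)},
$$

$$
G_{k+1}=H-\theta H\boldsymbol\phi\boldsymbol\phi^\top H .
$$

By the Sherman–Morrison formula, $G_{k+1}^{-1}=G_k^{-1}-I+\boldsymbol\phi\boldsymbol\phi^\top/\mu$, where $\mu=\lambda+\max(0,\frac12-q_k)$. Induction gives

$$
G_k^{-1}\succ(p-k)I, \tag{7}
$$

so every $H$ is positive definite. If all $q_k\ge1/2$, then $G_p=G$.

**Three nearly conserved quantities.** Let

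$$
\tau_k=\lambda+\operatorname{Tr}G_k-1,\qquad \gamma_k=\operatorname{Tr}G_k^2,\qquad \mathcal E_k=|G_ku|^2 .
$$

We will see that one step multiplies each of them by about $1+\gamma_k$. To cancel this growth, define

$$
P_k=\prod_{j<k}(1-\gamma_j),\qquad Z_k=P_k\big(\sqrt p\,\tau_k,\ p\gamma_k,\ \mathcal E_k\big).
$$

Then $Z_0=(0,\eta,1)$. Put $\delta=\omega\varepsilon/4$. Let $\sigma$ be the first $k\le p$ with $|Z_k-Z_0|>\delta$, and let $\sigma=p+1$ if there is none.

The product telescopes: $P_k=1-\sum_{j<k}P_j\gamma_j$. Before time $\sigma$, each summand is within $\delta/p$ of $\eta/p$. Hence

$$
|P_k-(1-\eta k/p)|\le\delta\qquad(k<\sigma). \tag{8}
$$

This is the origin of the factor $1-\eta$ in (3). It also follows that, for $k<\sigma$,

$$
\frac\omega2\le P_k\le2,\qquad|\tau_k|\le\frac1{\sqrt p},\qquad\gamma_k\le\frac2{\omega p},\qquad\mathcal E_k\le\frac3\omega. \tag{9}
$$

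**One step.** In the next statement and its proof, we condition on the first $k$ samples. We write $O(x)$ for a variable whose conditional $L^r$ norm is at most $Cx$. We also write $\xi(A)=\boldsymbol\phi^\top A\boldsymbol\phi-\operatorname{Tr}A$, which has conditional mean zero, and $h_k=\|G_k\|+1/p$.

**Proposition 3.** *If $k<\min(\sigma,p)$, each coordinate of $Z_{k+1}-Z_k$ has the form $\xi(B)+O(h_k/\sqrt p)$, where $B$ is determined by the first $k$ samples and $\|B\|_F\le Ch_k$.*

*Proof.* Write $h=h_k$ and $q=q_k$. By (9), $\|G_k\|\le\sqrt{\gamma_k}\le1/2$ and $1/p\le h\le C/\sqrt p$. The matrix $H$ commutes with $G_k$ and satisfies $H=G_k+G_kH\preceq2G_k$. Therefore

$$
\|H\|\le2h,\qquad\|H\|_F\le C/\sqrt p,\qquad\|H^2\|_F\le Ch/\sqrt p,
$$

and both $\operatorname{Tr}G_kH$ and $\operatorname{Tr}H^2$ lie within $Ch/p$ of $\gamma_k$.

We have $q-1=\tau_k+\operatorname{Tr}G_kH+\xi(H)$. Checking $q\ge1/2$ and $0<q<1/2$ separately gives $|\theta-1|\le2|q-1|$ and $|\theta-2+q|\le2(q-1)^2$. So (5) yields

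$$
\|q-1\|_{2r}+\|\theta-1\|_{2r}\le C/\sqrt p,\qquad 1-\theta=\tau_k+\xi(H)+O(1/p). \tag{10}
$$

Below, products are estimated by $\|XY\|_r\le\|X\|_{2r}\|Y\|_{2r}$ and $0<\theta\le2$.

For the trace, (10) gives

$$
\begin{aligned}
\tau_{k+1}&=\tau_k+\operatorname{Tr}G_kH-\theta\big(\operatorname{Tr}H^2+\xi(H^2)\big)\\
&=\tau_k+\gamma_k(1-\theta)-\xi(H^2)+O(h/p)\\
&=(1+\gamma_k)\tau_k+\xi(\gamma_kH-H^2)+O(h/p),
\end{aligned}
$$

and $\|\gamma_kH-H^2\|_F\le Ch/\sqrt p$.

The other two quantities are sums of terms $|G_kz|^2$. Normalize the vector $z$ so that $x=G_kz$ has unit length, and let $y=Hz=(I+H)x$. Then $|y|\le2$ and

$$
|G_{k+1}z|^2=|y|^2-2\theta(\boldsymbol\phi^\top y)(\boldsymbol\phi^\top Hy)+\theta^2(\boldsymbol\phi^\top y)^2\,\boldsymbol\phi^\top H^2\boldsymbol\phi .
$$

By (5), the $L^{2r}$ norms of $(\boldsymbol\phi^\top y)^2$, of $(\boldsymbol\phi^\top y)(\boldsymbol\phi^\top Hy)$ and of $\boldsymbol\phi^\top H^2\boldsymbol\phi-\gamma_k$ are at most $C$, $Ch$ and $Ch/\sqrt p$, respectively. Replacing first $\boldsymbol\phi^\top H^2\boldsymbol\phi$ by $\gamma_k$, and then $\theta$ by $1$, therefore costs $O(h/\sqrt p)$. What remains is $|y|^2+\operatorname{Tr}A+\xi(A)$, with $A=y(\gamma_ky-2Hy)^\top$. Here $\|A\|_F\le Ch$ and

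$$
|y|^2+\operatorname{Tr}A=x^\top(I-3H^2-2H^3)x+\gamma_k|y|^2=1+\gamma_k+O(h^2).
$$

Undoing the normalization,

$$
|G_{k+1}z|^2=|G_kz|^2\big(1+\gamma_k+\xi(A)+O(h/\sqrt p)\big).
$$

Take $z=u$ to obtain $\mathcal E_{k+1}$. Sum over the coordinate vectors $z$, using the triangle inequality, to obtain $\gamma_{k+1}$.

Thus each of $X_k=\sqrt p\,\tau_k,\ p\gamma_k,\ \mathcal E_k$ is bounded by $C$ and satisfies

$$
X_{k+1}=(1+\gamma_k)X_k+\xi(B)+O(h/\sqrt p),\qquad\|B\|_F\le Ch .
$$

Multiply by $P_{k+1}=P_k(1-\gamma_k)$ and use $\gamma_k^2\le Ch/\sqrt p$. ∎

To add up the steps, we use the following consequence of Burkholder's (1973) inequality. For real martingale differences $d_k$ and $r\ge2$, one has $\|\sum d_k\|_r^2\le C_r\sum\|d_k\|_r^2$. For $r=2$ this is orthogonality.

*Proof of Proposition 2.* Sum Proposition 3 over $k<\min(\sigma,p)$. Apply the martingale inequality to the terms $\xi(B)$, and the triangle and Cauchy–Schwarz inequalities to the remainders. This gives

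$$
\|Z_{\min(\sigma,p)}-Z_0\|_r^2\le CV,\qquad V=\sum_{k<p}\|h_k\mathbf 1_{k<\sigma}\|_r^2 .
$$

By (7), $h_k\le2/(p-k)$. By (9), $h_k\le C/\sqrt p$ when $k<\sigma$. Hence

$$
V\le C\sum_{j=1}^p\min(j^{-2},p^{-1})\le C/\sqrt p. \tag{11}
$$

Markov's inequality gives $\Pr(\sigma\le p)\le C\varepsilon^{-r}V^{r/2}$. By (10) and a union bound, the probability that $q_k<1/2$ for some $k<\min(\sigma,p)$ is at most $Cp^{1-r}$. Both probabilities are bounded by the right side of (6).

Outside these two events, $\mathcal E_p=\mathcal E$, and (8) and (9) hold at $k=p$. Therefore

$$
|(1-\eta)\mathcal E-1|\le|P_p\mathcal E_p-1|+|P_p-(1-\eta)|\,\mathcal E_p\le\delta+3\delta/\omega\le\varepsilon .
$$

Since $\bar{\mathcal E}=1/(1-\eta)$, this proves (6). ∎

### 2.4. Averaging over Datasets

A crude bound on the exceptional datasets converts (6) into a statement about the mean.

**Proposition 4.** *Under the hypotheses of Proposition 2, every fixed target satisfies*

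$$
|\langle\mathcal E\rangle-\bar{\mathcal E}|\le C\big(p^{-1/4}+N^3p^{-r/8}\big)\bar{\mathcal E},\qquad N=1+p\lambda_1/\lambda .
$$

*If $\boldsymbol\phi$ is standard Gaussian, $p\ge8$ and $M\ge2p$, this holds for all $\lambda\ge0$ with $N=1+p\lambda_1/\lambda_{2p}$.*

The proof is in SI Section 2. When (5) holds for every $r$ and $N$ grows polynomially in $p$, the relative error is of order $p^{-1/4}$. The bound is uniform in the target, so it applies to $E_g$ for any target distribution. Taking a single mode as the target shows that it also applies to each $E_\rho$ in (3), whenever $D$ or $\langle G^2\rangle$ is diagonal. For Gaussian features, $\langle G^2\rangle$ is diagonal by sign symmetry.

### 2.5. Scope of the Assumptions

Proposition 1 assumes nothing about the features. Once the approximation is dropped, some assumption is necessary. Take the uniform measure on $M=2p$ points, normalized indicator functions as features, $\Lambda=I$ and $\lambda\to0$. The mean error is $(1-1/M)^p|a|^2\to e^{-1/2}|a|^2$, while the formula gives $|a|^2/2$.

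Condition (5) holds for independent centered coordinates with bounded moments of order $4r$ (Bai and Silverstein, 2010, Lemma B.26), so eight moments suffice for Proposition 2. It holds for every $r$ under a Hanson–Wright inequality. This covers Gaussian features, the features of Cheng and Montanari (2024), and the concentrated features of Misiakiewicz and Saeed (2024). We do not reprove the further results of those papers, such as faster rates for the variance term or the treatment of heavy-tailed spherical harmonics.

The condition on $\eta$ keeps (3) away from its pole. For a fixed kernel and $\lambda>0$ it is automatic, since $\eta\le\operatorname{Tr}\Lambda/(\lambda+\operatorname{Tr}\Lambda)$. For $\lambda_\rho=\rho^{-\beta}$ with $\beta>1$ and $\lambda=0$, comparing sums with integrals gives $\eta\to1-1/\beta$.

## 3. Conclusion

We proved the spectral learning curve formula under the PDE approximation for every kernel, and without it for features satisfying (5). Both proofs follow one line, along which regularization is exchanged for data. In the continuous approximation the resolvent is constant on this line, and $1-\eta$ is the derivative of a change of variables. For a random training set, each sample multiplies the error by about $1+\operatorname{Tr}G_k^2$, and these factors combine to give $(1-\eta)^{-1}$.

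# Supplementary Information

## 1. Infinitely Many Modes and the Ridgeless Limit

Let $\Phi$ have columns $\boldsymbol\phi_i$, let $\mathbf K=\Phi^\top\Lambda\Phi$, and let $\mathbf y=\Phi^\top a$. Then

$$
b=\Lambda\Phi(\mathbf K+\lambda I)^{-1}\mathbf y,\qquad\mathcal E=|a-b|^2, \tag{SI.1}
$$

$$
\bar{\mathcal E}=\frac1{1-\eta}\sum_\rho\frac{a_\rho^2}{(1+s_*\lambda_\rho)^2},\qquad\eta=\frac1p\sum_\rho\Big(\frac{s_*\lambda_\rho}{1+s_*\lambda_\rho}\Big)^2. \tag{SI.2}
$$

Suppose that $M=\infty$, $\operatorname{Tr}\Lambda<\infty$ and $a\in\ell^2$, and that (5) holds for matrices with finitely many nonzero entries. Fix $\lambda>0$ and truncate the kernel and target to finitely many modes. As the truncation is removed, each $\Lambda^{1/2}\boldsymbol\phi_i$ converges almost surely in $\ell^2$, and $\mathbf y$ converges in mean square. Hence $\mathcal E$ converges in probability. The functions $s\kappa_s$ converge pointwise to a continuous, strictly increasing function, so $s_*$ converges. Dominated convergence then applies to (SI.2).

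Next let $\lambda\downarrow0$. Since $\Lambda^{1/2}\Phi$ vanishes on the null space of $\mathbf K$, the estimator converges to the ridgeless estimator $\Lambda\Phi\mathbf K^+\mathbf y$. Meanwhile $s_*$ increases to a limit in $(0,\infty]$. The limits in (SI.2) define the ridgeless $\eta$ and $\bar{\mathcal E}$.

In both cases, the hypothesis $\eta<1-\omega$ for the limit problem holds eventually along the approximation. The event in (6) is defined by a strict inequality, so Fatou's lemma along an almost surely convergent subsequence preserves the bound.

## 2. Proof of Proposition 4

Take $a\ne0$. Let $\nu=\lambda$ in the general case and $\nu=\lambda_{2p}$ in the Gaussian case, so that $N=1+p\lambda_1/\nu$. Put $R=\|(\mathbf K+\lambda I)^{-1}\|$. We claim that

$$
\|R\|_4\le8/\nu,\qquad s_*\le p/\nu. \tag{SI.3}
$$

This is immediate for $\nu=\lambda$. In the Gaussian case, $\mathbf K\succeq\lambda_{2p}W$, where $W$ is a $p\times p$ Wishart matrix with $2p$ degrees of freedom. Each diagonal entry of $W^{-1}$ has the law of $1/\chi^2_{p+1}$, so $\|\operatorname{Tr}W^{-1}\|_4\le p/(p-7)\le8$. Also $p=s_*\kappa\ge2p\,s_*\nu/(1+s_*\nu)$, which gives $s_*\le1/\nu$. This proves (SI.3).

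By (SI.1), $|b|^2\le\lambda_1R|\mathbf y|^2$. By (5), $\big\||\mathbf y|^2\big\|_4\le(1+L)p|a|^2$. Thus $\|\mathcal E\|_2\le CN|a|^2$, whereas (SI.2) gives $\bar{\mathcal E}\ge|a|^2/N^2$. The variable $X=|\mathcal E/\bar{\mathcal E}-1|$ therefore has $\|X\|_2\le CN^3$. By (6),

$$
\langle X\rangle\le\int_0^1\Pr(X>\varepsilon)\,d\varepsilon+\|X\|_2\Pr(X>1)^{1/2}\le Cp^{-1/4}+CN^3p^{-r/8}.\qquad∎
$$

## 3. A Sharper Rate

We show that (6) holds with $p^{-(r-1)/2}$ in place of $p^{-r/4}$. When (5) holds for all $r$, the relative error is then at most $p^{-1/2+c}$ with high probability, for every $c>0$. Up to this arbitrarily small loss, that is the rate of Misiakiewicz and Saeed (2024) for concentrated features.

Only (11) needs to be improved. Let $m=2r$ and $T_k=\operatorname{Tr}G_k^m$. Condition on the first $k$ samples, with $k<\min(\sigma,p)$, and expand $T_{k+1}=\operatorname{Tr}(H-\theta H\boldsymbol\phi\boldsymbol\phi^\top H)^m$.

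The terms with at most one rank-one factor sum to $\operatorname{Tr}H^m-m\theta\,\boldsymbol\phi^\top H^{m+1}\boldsymbol\phi$. By (5) and (10), their conditional mean is at most

$$
\operatorname{Tr}H^m-m\operatorname{Tr}H^{m+1}+Cp^{-1/2}\operatorname{Tr}H^{m+1}\le(1+C/p)T_k .
$$

Here we used $G_k=H(I+H)^{-1}$, the inequality $1-mx\le(1+x)^{-m}$ for $x\ge0$, and $\|H\|\le C/\sqrt p$.

A term with $\ell\ge2$ rank-one factors equals $(-\theta)^\ell\prod_{i=1}^\ell\boldsymbol\phi^\top H^{j_i+2}\boldsymbol\phi$, where $j_i\ge0$ and $\sum_ij_i=m-\ell$. Put $n_j=p^{j-1}\operatorname{Tr}H^j$. This sequence is log-convex and $n_2\le C$, so $n_{j+2}\le C(1+n_m)^{j/(m-2)}$ for $0\le j\le m-2$. By (5), $\|\boldsymbol\phi^\top H^j\boldsymbol\phi\|_m\le(1+L)\operatorname{Tr}H^j$. Hölder's inequality now bounds the mean absolute value of the term by

$$
Cp^{-m}\prod_in_{j_i+2}\le Cp^{-m}(1+n_m)\le C(p^{-m}+T_k/p).
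$$

Consequently,

$$
\langle T_{k+1}\mathbf 1_{k+1<\sigma}\rangle\le(1+C/p)\langle T_k\mathbf 1_{k<\sigma}\rangle+Cp^{-m}.
$$

Since $T_0\le\|G_0\|^{m-1}\operatorname{Tr}G_0\le p^{1-m}$, iteration gives $\langle T_k\mathbf 1_{k<\sigma}\rangle\le Cp^{1-m}$. Hence $\|h_k\mathbf 1_{k<\sigma}\|_r\le Cp^{-1+1/m}$ and $V\le Cp^{-1+1/r}$. The failure probability $C\varepsilon^{-r}V^{r/2}+Cp^{1-r}$ in the proof of Proposition 2 is therefore at most $C\varepsilon^{-r}p^{-(r-1)/2}$. ∎
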